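# ON GLOBAL CONVERGENCE OF THE GAUSS–SEIDEL METHOD FOR MONOTONE VARIATIONAL INEQUALITIES AND ITS DEPENDENCE ON THE NUMBER AND ORDER OF THE BLOCKS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the projected Gauss–Seidel (SOR) method for a nonlinear variational inequality on a product of $m$ closed convex sets. For $\mu$-strongly monotone, $L$-Lipschitz mappings with fixed $\mu<L$, the critical step for global convergence in cyclic order is asymptotic to $\pi\mu/(L\sqrt{L^2-\mu^2}\,\ln m)$ as $m\to\infty$. For monotone Lipschitz mappings on a bounded set, a corrected method reaches gap $\varepsilon$ in $O(\varepsilon^{-1}\ln m)$ sweeps. Both logarithms disappear when each sweep uses a fresh random order. For convex gradient mappings, with steps limited only by the Lipschitz constants of the single blocks, random order attains the standard rates of independent sampling up to a factor $O(\ln^2m)$ for unconstrained problems with scalar blocks, $O(\ln m)$ for constrained affine problems, and $O(1)$ for linear systems.

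## § 1. Introduction

Let $C=C_1\times\dots\times C_m\subset R^n$ be a product of nonempty closed convex sets, and let $f=(f_1,\dots,f_m)$ map $C$ into $R^n$. The problem $VI(C,f)$ asks for $x^*\in C$ with

$$\langle f(x^*),y-x^*\rangle\ge0,\quad\forall y\in C.$$

One of the oldest ways to solve it is to treat the blocks in turn, always using the newest values.

*Algorithm 1.* Given $v^k\in C$ and a permutation $\sigma=\sigma_k$ of $\{1,\dots,m\}$, put $z^0=v^k$. For $s=1,\dots,m$ and $i=\sigma(s)$, compute

$$g_i^k=f_i(z^{s-1}),\qquad v_i^{k+1}=P_{C_i}(v_i^k-\eta_ig_i^k),\tag{1}$$

and obtain $z^s$ from $z^{s-1}$ by replacing block $i$ with $v_i^{k+1}$.

Here $P$ denotes projection, so (1) solves the subproblem on $C_i$ for the linear approximation $g_i^k+(\,\cdot-v_i^k)/\eta_i$. For $f(x)=Mx+b$, scalar blocks and $\eta_i=\omega/M_{ii}$, this is projected SOR. The passage from $v^k$ to $v^{k+1}$ is a *sweep*. The order is called *cyclic* if every $\sigma_k$ is the identity, *arbitrary* if nothing is assumed, and *random* if the $\sigma_k$ are independent and uniform.

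Pang and Chan [2] gave contraction conditions for linear approximation methods, including a linearized SOR method. You and Zhu [1] asked how such methods can be made global and how accurately the subproblems must be solved. Their answers retain a contraction hypothesis, which they verify for Newton's method. Strong monotonicity alone does not supply it for SOR. A small step restores convergence, but the step, and hence the work, then depends on $m$.

For affine $f$ this dependence comes from the triangular truncation of matrices. Its norm has order $\ln m$ [3], with leading coefficient $1/\pi$ [4]; see [5, 7] for the consequences for SOR and coordinate descent. For convex gradient mappings, the bounds of [6] contain a power of $m$, and Cheung and Cole [8] obtained a step of order $1/(L\ln m)$. For general monotone mappings, the cyclic method of Song and Diakonikolas [9] depends on a constant whose known worst-case bound has order $\sqrt m\,L$. An adaptive development is given in [10].

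For gradient mappings one prefers the full steps $\eta_i=1/L_i$, where $L_i$ is the Lipschitz constant of $f_i$ in its own block. If blocks are sampled independently, the progress guaranteed by $m$ updates does not depend on $m$ or $L$ [11, 12]. Cyclic order can be slower by a factor of order $m^2$ [13]. For random order, the improvements known to us concern quadratic functions, and they either involve the global constant $L$ [14], control the expected iterate [15], or treat special matrices [16, 17].

We consider three problems.

1) Exactly how small must the step be for global convergence when $f$ is nonlinear and not a gradient?

2) Is random order with full steps as efficient as independent sampling?

3) Does global convergence survive errors that merely tend to zero?

For the first problem, Theorems 3 and 4 determine the critical step for strongly monotone Lipschitz mappings, asymptotically in $m$ and with its constant. Theorem 5 replaces $\sqrt m$ by $\ln m$ for monotone Lipschitz mappings. In random order, neither convergence result depends on $m$. Theorem 6 answers the second problem affirmatively, up to logarithms, for all unconstrained smooth convex functions with scalar blocks and for a constrained class containing all symmetric monotone affine problems. Theorem 7 answers the third under the hypotheses of Theorem 3.

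Section 2 contains the basic estimates. The remaining sections take up the three problems in order.

## § 2. Estimate of One Sweep

Let $z^0,\dots,z^m\in C$, where $z^s$ differs from $z^{s-1}$ only in block $\sigma(s)$. For $F:C\to R^n$, define $e\in R^n$ by

$$e_{\sigma(s)}=F_{\sigma(s)}(z^{s-1})-F_{\sigma(s)}(z^m),\quad s=1,\dots,m.$$

Estimating each block separately costs a factor $\sqrt m$. The dyadic argument of Rademacher and Menshov gives a multiple of $\ln m$ (compare [3, 8]). We need the sharper fact that nonlinear mappings have the same leading coefficient as matrices.

**Theorem 1.** *Assume that $F$ is $\lambda$-Lipschitz on $C$. Then*

$$\|e\|\le\tau_m\lambda\|z^m-z^0\|,\qquad\tau_m=\frac{\ln m}{\pi}+4.$$

*Proof.* We use a discrete form of the classical bound of an area by $H^{1/2}$ seminorms. Put $c_h=4/(\pi(4h^2-1))$. The Fourier series of $|\sin(\theta/2)|$ gives

$$|1-e^{i\theta}|=\sum_{h\ge1}c_h|1-e^{ih\theta}|^2.$$

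Hence, for a finitely supported sequence of vectors $(G_a)_{a\in Z}$,

$$Q(G):=\frac1{2\pi}\int_0^{2\pi}|1-e^{i\theta}|\,\|\hat G(\theta)\|^2d\theta=\sum_{h\ge1}c_hS_h,\qquad S_h=\sum_a\|G_{a+h}-G_a\|^2.$$

Call $G_0,\dots,G_m$ *admissible* if $G_m=0$ and

$$\|G_b-G_a\|^2\le w_{a+1}+\dots+w_b\quad(a<b)$$

for some $w_s\ge0$ with sum at most $1$. Extend it by $G_a=0$ for $a>m$ and $G_a=\max\{0,1+a/m\}G_0$ for $a<0$. We claim that $Q(G)\le\tau_m$.

Write $G=G'+G''$, where $G'_a=G_{\max\{a,0\}}$. The squared $h$-step differences of $G'$ sum to at most $h$, because each $w_s$ is counted $h$ times. Those of $G''$ sum to at most $h^2/m$. Cross terms occur only for $-h<a<0$, and each is at most $2|a|/m$. Thus $S_h\le h+2h^2/m$. Also $S_h\le4\sum_a\|G_a\|^2\le8m$. Using the first bound for $h\le m$ and the second for $h>m$, we get

$$Q(G)\le\frac1\pi\Big(\ln m+\frac32\Big)+\frac3\pi+\frac8\pi\le\tau_m.$$

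We may assume $\lambda\|z^m-z^0\|=1$. The increments of $z^s$ are orthogonal, so $G_a=F(z^a)-F(z^m)$ is admissible. Let $u$ be a unit vector. For $-1\le a\le m-1$, let $U_a$ be its projection on the blocks $\sigma(1),\dots,\sigma(a+1)$. The reversed sequence $(U_{m-1-a})$ is admissible, and we extend $U$ accordingly. Since $U_a=0$ for $a<0$ and $G_a=0$ for $a\ge m$, Parseval's identity and the Cauchy–Schwarz inequality give

$$\langle e,u\rangle=\sum_{a\in Z}\langle G_a,U_a-U_{a-1}\rangle\le Q(G)^{1/2}Q(U)^{1/2}\le\tau_m.$$

Q.E.D.

For a random vector write $\|X\|_E=(E\|X\|^2)^{1/2}$. The next theorem is a nonlinear counterpart of the matrix estimate in [14].

**Theorem 2.** *Assume that*

1) *$F$ is $\lambda$-Lipschitz on $C$;*

2) *$\sigma$ is uniformly distributed, $z^0$ is fixed, and $z^s$ is a function of $\sigma(1),\dots,\sigma(s)$.*

*Then $\|e\|_E\le6\lambda\|z^m-z^0\|_E$.*

*Proof.* Put $y^r=z^{m-r}$, and let $\Pi_r$ project on the $r$ blocks not yet updated at $y^r$. Define

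$$b_r=r^{-1/2}\|\Pi_r(F(y^r)-F(z^0))\|_E,\quad1\le r\le m.$$

For $r>m$ put $y^r=z^0$ and $b_r=0$. The next block is always uniform among the remaining ones, so

$$\|e+F(z^m)-F(z^0)\|_E^2=\sum_{r\ge1}b_r^2=:B^2.$$

Let $r<r'\le m$. Given the history up to $y^{r'}$, the last $r$ blocks form a uniform subset of the last $r'$. Hence $\|\Pi_r(F(y^{r'})-F(z^0))\|_E=\sqrt r\,b_{r'}$, and

$$b_r\le b_{r'}+\lambda r^{-1/2}\|y^r-y^{r'}\|_E.$$

This inequality also holds for $r'>m$. Put $d_j=\|y^j-y^{j+1}\|_E$. Averaging over $r'=2r,\,2r+1$ yields

$$b_r\le\frac{b_{2r}+b_{2r+1}}2+\lambda\Big(\frac1r\sum_{j=r}^{2r}d_j^2\Big)^{1/2}.$$

Take $\ell^2$ norms in $r$. Since $\sum_{j/2\le r\le j}1/r\le3/2$ for $j\ge1$,

$$B\le B/\sqrt2+\sqrt{3/2}\,\lambda\|z^m-z^0\|_E.$$

Thus $B\le5\lambda\|z^m-z^0\|_E$, and the triangle inequality finishes the proof. Q.E.D.

From now on, $\tau=\tau_m$ for arbitrary order and $\tau=6$ for random order. If $\mu\ge0$ and $f-\mu I$ is $\lambda$-Lipschitz, the two theorems applied to $F=f-\mu I$ give

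$$\|g^k-f(v^{k+1})\|\le(\tau\lambda+\mu)\|v^{k+1}-v^k\|.\tag{2}$$

In random order, both norms in (2) are $\|\cdot\|_E$.

## § 3. Global Convergence and the Critical Step

In this section all $\eta_i$ equal one number $\eta>0$. Other fixed steps reduce to this case by rescaling the blocks.

**Theorem 3.** *Assume that*

1) *$f$ is $\mu$-strongly monotone and $L$-Lipschitz on $C$, and $x^*$ is the solution of $VI(C,f)$;*

2) *with $\lambda=\sqrt{L^2-\mu^2}$, we have $q:=\eta(\tau\lambda+\mu)L/\mu<1$.*

*Put $c=\mu/L^2$, $l(x)=\langle f(x^*),x-x^*\rangle$ and $V(x)=\frac12\|x-x^*\|^2+c\,l(x)$. Then, from every $v^0\in C$, Algorithm 1 satisfies*

$$\tfrac12\|v^k-x^*\|^2\le V(v^k)\le\big(1+\eta\mu(1-q^2)\big)^{-k}V(v^0).$$

*In random order this holds in expectation.*

The proof rests on a lemma that will be used again in § 5.

**Lemma 1.** *Let $v\in C$ and $x=P_C(v-\eta(f(x)+e))$. Put*

$$a=x-x^*,\qquad u=c(x-v)/\eta,\qquad r=c(f(x)-f(x^*)+e)-a.$$

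*Then $\|r\|\le(\lambda/L)\|a\|+c\|e\|$, and*

$$V(x)+\eta\,l(x)+\frac\eta{2c}\big(\|a\|^2+\|u\|^2-\|r\|^2\big)\le V(v).\tag{3}$$

*Proof.* The first assertion follows from

$$\|c(f(x)-f(x^*))-a\|^2\le(c^2L^2-2c\mu+1)\|a\|^2=(\lambda/L)^2\|a\|^2.$$

The projection inequality, multiplied by $c/\eta$, reads

$$\langle u+a+r+cf(x^*),x-y\rangle\le0,\quad\forall y\in C.$$

Add the case $y=x^*$ to $c/\eta$ times the case $y=v$. This gives

$$\langle u,a\rangle+c\,l(x)+\frac{c^2}\eta(l(x)-l(v))+\big[\|u\|^2+\langle a+r,a+u\rangle\big]\le0.$$

The bracket equals

$$\tfrac12\big(\|a\|^2+\|u\|^2-\|r\|^2+\|a+u+r\|^2\big).$$

Moreover $\langle u,a\rangle\ge\frac c{2\eta}(\|a\|^2-\|v-x^*\|^2)$. Multiplying by $\eta/c$ proves (3). Q.E.D.

*Proof of Theorem 3.* Take $v=v^k$, $x=v^{k+1}$ and $e=g^k-f(x)$. By condition 1), $f-\mu I$ is $\lambda$-Lipschitz. So (2) gives $c\|e\|\le(q\mu/L)\|u\|$. By the Cauchy–Schwarz inequality,

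$$\|r\|^2\le\big(1-(1-q^2)\mu^2/L^2\big)(\|a\|^2+\|u\|^2).\tag{4}$$

Insert this in (3). Since $l\ge0$ on $C$ and $c\mu\le1$,

$$\big(1+\eta\mu(1-q^2)\big)V(v^{k+1})\le V(v^k).$$

In random order, (4) holds for $\|\cdot\|_E$, and we take expectations in (3). Q.E.D.

Thus $\eta\le\mu/(7L^2)$ suffices in random order, whatever $m$ is. For $\mu<L$ put

$$\eta^*_m=\frac{\pi\mu}{L\sqrt{L^2-\mu^2}\,\ln m}.$$

For each $\gamma\in(0,1)$ and all large $m$, Theorem 3 covers every $\eta\le(1-\gamma)\eta_m^*$ in arbitrary order. This cannot be improved.

**Theorem 4.** *Let $0<\mu<L$ and $\gamma>0$. There is an $m_0$ such that, for every $m\ge m_0$ and every $\eta\ge(1+\gamma)\eta^*_m$, some mapping $f$ on $C=(R^2)^m$ has the following properties:*

1) *$f$ is $\mu$-strongly monotone and $L$-Lipschitz, and $f(0)=0$;*

2) *from some $v^0\ne0$, Algorithm 1 in cyclic order gives $\|v^k\|=\|v^0\|$ for all $k$.*

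*Proof.* Identify each block with the complex plane, index the blocks by $j=0,\dots,m-1$, and let $i$ denote the imaginary unit. We use the norm $\|x\|^2=m^{-1}\sum|x_j|^2$, which does not change the constants of a mapping. Write $x=\xi\mathbf 1+y$, where $\xi$ is the mean of the $x_j$. Then $\|x\|^2=|\xi|^2+\|y\|^2$.

Choose $\mu<\mu'<L'<L$ so that, with $\lambda'=\sqrt{L'^2-\mu'^2}$,

$$\frac{\mu'}{L'\lambda'}<(1+\gamma)\frac\mu{L\lambda}.$$

Choose $\epsilon\in(0,1)$ with $4\lambda'\epsilon\le\min\{\mu'-\mu,L-L'\}$. Since $\int_0^\epsilon ds/s=\infty$, there is a smooth $\chi:[0,\infty)\to[0,1]$ with $|s\chi'(s)|\le\epsilon$ that equals $1$ on some $[0,s_0]$, $s_0>0$, and vanishes on $[\epsilon,\infty)$. Finally, choose $0<\theta_0\le s_0/2$ with

$$\frac{\mu'/L'+2\theta_0}{(1-\theta_0)\lambda'}<(1+\gamma)\frac\mu{L\lambda}.\tag{5}$$

None of these choices depends on $m$ or $\eta$.

Let $H$ be the circulant matrix that multiplies $(e^{2\pi ikj/m})_j$ by $i\,\mathrm{sign}\,k$ for $|k|<m/2$, and by $0$ for $k=m/2$. It is real and skew, with $\|H\|\le1$ and $H\mathbf 1=0$. For a complex number $b$ with $|b|\le\lambda'$, define

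$$f(x)=\mu'x-i\lambda'\xi\mathbf 1+bN(x),\qquad N(x)=\chi\Big(\frac{\|y\|}{|\xi|}\Big)\frac{\xi^2}{|\xi|^2}H\bar y,$$

with $N(x)=0$ when $\xi=0$. This mapping is continuous, and smooth away from $0$.

Put $s=\|y\|/|\xi|$. Differentiating the two scalar factors of $N$ produces terms that vanish for $s>\epsilon$ and otherwise have total norm at most

$$\epsilon(\|dy\|+s|d\xi|)+2s|d\xi|\le4\epsilon\|dx\|.$$

The rest of the derivative of $f$ is $\mu'I+S$, where $S\,dx=-i\lambda'd\xi\,\mathbf 1+\beta H\overline{dy}$ and $|\beta|\le\lambda'$. The real-linear map $S$ is skew, because $\bar y^TH\bar y=0$ for every $y$. Its two terms act on orthogonal subspaces, so $\|S\|\le\lambda'$ and $\|\mu'I+S\|\le L'$. The choice of $\epsilon$ now gives property 1).

Next we choose $b$. Put $\Omega=L'^2/\lambda'$, $\theta=\min\{\eta\Omega,\theta_0\}$ and $z=(e^{i\theta j/m})_j$. For this vector $|\xi-1|\le\theta$ and $\|y\|\le\theta$, so $\chi=1$. Its Fourier coefficients are

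$$\frac{e^{i\theta}-1}{m(e^{i(\theta-2\pi k)/m}-1)}.$$

Therefore $|N_0(z)|=|(Hz)_0|=|e^{i\theta}-1|\,T$, where

$$T=\frac1{2m}\sum_{0<k<m/2}\Big(\cot\frac{2\pi k-\theta}{2m}+\cot\frac{2\pi k+\theta}{2m}\Big)\ge\frac{\ln m}\pi-1.$$

Here we used $\cot t\ge1/t-1$ on $(0,\pi/2]$. Define $b$ by

$$bN_0(z)=\frac{1-e^{i\theta}}\eta-\mu'+i\lambda'\xi.\tag{6}$$

We must check that $|b|\le\lambda'$. If $\theta=\eta\Omega$, the right side of (6) is within $2\Omega\theta$ of $-\mu'-i(\Omega-\lambda')$, whose modulus is $\Omega\mu'/L'$. Hence

$$|b|\le\frac{\mu'/L'+2\theta_0}{(1-\theta_0)\eta T},$$

and (5) makes this at most $\lambda'$ for large $m$. If $\theta=\theta_0<\eta\Omega$, the right side of (6) has modulus at most $3\Omega$. Then $|b|\le6\Omega/(\theta_0T)\le\lambda'$ for large $m$. In both cases the required size of $m$ is independent of $\eta$.

Start at $v^0=z$. By (6), the first update replaces $z_0=1$ with $e^{i\theta}$. The new vector is a cyclic shift of $z$ multiplied by $e^{i\theta/m}$. Since $f$ commutes with cyclic shifts and with multiplication by unimodular numbers, every later update acts in the same way. Hence $v^k=e^{ik\theta}z$. Q.E.D.

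Without strong monotonicity, Algorithm 1 can fail for every step, as a rotation inside one block shows. We then use the correction of Song and Diakonikolas [9], with projections in place of their dual averaging. It costs one additional evaluation of $f$ per sweep.

*Algorithm 2.* Put $e^{-1}=0$. Proceed as in Algorithm 1, but with

$$v_i^{k+1}=P_{C_i}\big(v_i^k-\eta(g_i^k-e_i^{k-1})\big),\qquad e^k=g^k-f(v^{k+1}).$$

**Theorem 5.** *Assume that*

1) *$f$ is monotone and $L$-Lipschitz on $C$;*

2) *$\eta=1/(4\tau L)$ in Algorithm 2.*

*Then, for $\bar v^k=(v^1+\dots+v^k)/k$ and every bounded $Y\subset C$,*

$$\sup_{y\in Y}\langle f(y),\bar v^k-y\rangle\le\frac{2\tau L}k\sup_{y\in Y}\|v^0-y\|^2.$$

*If $f$ is $\mu$-strongly monotone, then also*

$$\|v^k-x^*\|^2\le2\Big(1+\frac\mu{4\tau L}\Big)^{-k}\|v^0-x^*\|^2.$$

*In random order both estimates hold in expectation.*

*Proof.* Given (2), the telescoping follows [9, 18]. Put $d^k=v^{k+1}-v^k$ and

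$$\Phi_k(y)=\tfrac12\|v^k-y+\eta e^{k-1}\|^2+\tfrac12\|\eta e^{k-1}\|^2.$$

The projection inequality is

$$\langle d^k+\eta(f(v^{k+1})+e^k-e^{k-1}),v^{k+1}-y\rangle\le0,\quad y\in C.$$

Using $\eta\langle e^{k-1},d^k\rangle\le\eta^2\|e^{k-1}\|^2+\frac14\|d^k\|^2$, we obtain

$$\eta\langle f(v^{k+1}),v^{k+1}-y\rangle+\Phi_{k+1}(y)+\big[\tfrac14\|d^k\|^2-\eta^2\|e^k\|^2\big]\le\Phi_k(y).$$

The bracket does not depend on $y$. By (2) with $\mu=0$ and $\lambda=L$, it is at least $3\eta^2\|e^k\|^2$, in expectation if the order is random. Monotonicity and summation give the first estimate.

For the second, take $y=x^*$. The first term is at least $\eta\mu\|v^{k+1}-x^*\|^2$, and

$$\tfrac14\|v^{k+1}-x^*\|^2\le\Phi_{k+1}(x^*)\le\|v^{k+1}-x^*\|^2+\tfrac32\eta^2\|e^k\|^2.$$

Since $\eta\mu\le2$, it follows that $(1+\eta\mu)\Phi_{k+1}(x^*)\le\Phi_k(x^*)$, again in expectation if the order is random. Q.E.D.

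## § 4. Random Order with Full Steps

Now let $f=\nabla\varphi$, where $\varphi$ is convex and differentiable on $R^n$, and put

$$D(y,x)=\varphi(y)-\varphi(x)-\langle f(x),y-x\rangle.$$

Suppose that $f_i$ is $L_i$-Lipschitz in its own block, and take $\eta_i=1/L_i$. Multiplying block $i$ by $\sqrt{L_i}$ reduces this to $L_i=\eta_i=1$. In the original variables, distances and convexity moduli below therefore refer to the norm $(\sum L_i\|x_i\|^2)^{1/2}$.

We compare one sweep with the proximal decrease

$$\Gamma(x)=\max_{y\in C}\big\{\varphi(x)-\varphi(y)-\tfrac12\|y-x\|^2\big\}.$$

**Theorem 6.** *There is an absolute constant $c_0$ with the following property. Assume that*

1) *$D(y,x)\le\frac12\|y-x\|^2$ whenever $x,y\in C$ differ in only one block;*

2) *Algorithm 1 is run in random order with all $\eta_i=1$;*

3) *one of the following holds:*

 a) *$C=R^n$, the blocks are scalar, and $\Lambda=c_0\ln^2(4m)$;*

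 b) *for some seminorm $|\cdot|$ and some $K\ge1$,*
 $$|y-x|^2\le D(y,x)\le K|y-x|^2,\quad x,y\in C,$$
 *and $\Lambda=9K(\lceil\log_2m\rceil+1)+12$;*

 c) *$C=R^n$, $f$ is affine, and $\Lambda=30$.*

*Then*

$$E\big[\varphi(v^k)-\varphi(v^{k+1})\mid v^k\big]\ge\Gamma(v^k)/\Lambda.\tag{7}$$

*Put $\varepsilon_k=\varphi(v^k)-\inf_C\varphi$. If every $x\in C$ with $\varphi(x)\le\varphi(v^0)$ is within distance $r_0$ of a solution, then*

$$E\varepsilon_k\le2\Lambda(r_0^2+\varepsilon_0)/k.\tag{8}$$

*If $\varphi$ is $\mu$-strongly convex on $C$, then*

$$E\varepsilon_k\le\Big(1-\frac\mu{(1+\mu)\Lambda}\Big)^k\varepsilon_0.\tag{9}$$

With an absolute constant in place of $\Lambda$, (8) and (9) are the standard bounds for $km$ independently sampled updates [11, 12]. In cyclic order, the examples of [13] force a factor of order $m^2$, even in case c). Case b) contains every symmetric monotone affine problem, with $K=1$, and so every symmetric monotone linear complementarity problem.

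We first describe one sweep from $x=v^k$. Give the blocks independent uniform times $t_i\in[0,1]$ and update them in that order. Let $z(t)$ be the state at time $t$, and let $W(t)=\{i:t_i>t\}$ be the set of waiting blocks. Let $X$ be the decrease of $\varphi$ over the sweep, and put $p=EX$. Define

$$\psi_i(u)=\max_{d\in C_i-x_i}\big\{-\langle u,d\rangle-\tfrac12\|d\|^2\big\},\qquad\Psi(t)=\sum_{i\in W(t)}\psi_i(f_i(z(t))).$$

The step $d_i$ in block $i$ is the maximizer for $u=g_i^k$. By condition 1) and strong concavity, it lowers $\varphi$ by at least $\psi_i(g^k_i)\ge\frac12\|d_i\|^2$. In particular, $\sum\|d_i\|^2\le2X$.

Let $z^{(i)}(t)$ be the state when block $i$ is skipped. It is independent of $t_i$ and equals $z(t)$ for $t<t_i$. Put $\rho(t)=\sum_iE\psi_i(f_i(z^{(i)}(t)))$. Then

$$E\Psi(t)=(1-t)\rho(t),\qquad\int_0^1\rho(t)\,dt\le p,\qquad\rho(0)\le mp.\tag{10}$$

The last inequality counts only the first update.

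**Lemma 2.** *With $\Gamma=\Gamma(x)$, for $0\le t\le\frac12$,*

$$E\min\{\Gamma,\ D(x,z(t))+\Psi(t)\}\ge\Gamma/3.$$

*Proof.* Let $x+h$ attain the maximum defining $\Gamma$. Put $w_i=h_i/(3(1-t))$ for $i\in W(t)$, and $w_i=0$ otherwise. Then $x+w\in C$, the $w_i$ are independent, and $Ew=h/3$. Let

$$A=\varphi(x)-\varphi(x+w)-\tfrac12\|w\|^2.$$

Clearly $A\le\Gamma$. Convexity at $z=z(t)$ gives

$$A\le D(x,z)-\langle f(z),w\rangle-\tfrac12\|w\|^2\le D(x,z)+\Psi(t).$$

Replace the blocks of $h/3$ by those of $w$ one at a time. By independence and condition 1),

$$E\varphi(x+w)\le\varphi(x+h/3)+\tfrac12E\|w-h/3\|^2.$$

Using convexity once more, we obtain

$$EA\ge\frac13\Big(\Gamma+\frac12\|h\|^2\Big)-\frac{1+t}{18(1-t)}\|h\|^2\ge\frac\Gamma3.$$

Q.E.D.

*Proof of Theorem 6.* In view of (10) and Lemma 2, the task is to bound $D(x,z(t))$.

*Case a).* Here $\psi_i(u)=u^2/2$. The difficulty is that $z(t)$ depends on $W(t)$, so the gradient might concentrate on coordinates that have already been used. We control this with a uniform sampling estimate. Covering by short greedy sequences and passing from coverings to relative deviation bounds are ideas from learning theory [19, 20].

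If $p=0$, then $f(x)=0$ by (10), and $\Gamma=0$. Otherwise we may assume $p=1$, replacing $\varphi$ by $p^{-1}\varphi(\sqrt p\,\cdot)$. Fix $t\le\frac12$ with $\rho(t)\le2$, and write $z=z(t)$, $W=W(t)$. Put

$$\ell=\ln(4m),\qquad J=\lceil\log_2(66m)\rceil,\qquad\gamma_j=2^j/\sqrt m.$$

For $0\le j<J$ and $\nu\in Z^m$, consider the nonrandom set

$$I=I(j,\nu)=\{i:|f_i(x+\gamma_j\nu)|>2\gamma_j\}.$$

Each index belongs to $W$ independently with probability at least $\frac12$. Since $e^{1/3}(1+e^{-1})/2<1$, we have $E\exp(|I|/3-|I\cap W|)\le1$. At most $(2m)^r$ vectors $\nu$ have $\|\nu\|_1=r$. By Markov's inequality and a union bound, with probability at least $19/20$,

$$|I|\le3|I\cap W|+3\ell\|\nu\|_1+3\ln(40J)\quad\text{for all }j,\nu.\tag{11}$$

Each of the events $X\le20$ and $\Psi(t)\le40$ also has probability at least $19/20$. By Lemma 2, the event

$$D(x,z)+\Psi(t)\ge\Gamma/6\tag{12}$$

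has probability at least $1/5$. Hence some outcome belongs to all four events. Fix it, and put $G=\max\{1,\|f(z)\|\}$.

Every state $z'$ that precedes $z$, including $x$, satisfies

$$D(z',z)\le X+\|f(z)\|\sqrt{2X}\le27G.\tag{13}$$

The function $D(\cdot,z)$ is nonnegative, has gradient $f-f(z)$, and satisfies the same coordinatewise quadratic bound as $\varphi$. One coordinate step on it shows that $|f_i(z')-f_i(z)|^2\le2D(z',z)$.

For $i\notin W$, take for $z'$ the state just before the update of $i$, where $|f_i(z')|=|d_i|\le\sqrt{40}$. For $i\in W$, use $\sum_{i\in W}f_i(z)^2\le80$. In both cases $|f_i(z)|\le14\sqrt G$. Summing the squares gives $G\le196m$. Hence

$$\max_i|f_i(z)|\le14\sqrt G\le196\sqrt m\le3\gamma_J.\tag{14}$$

Fix $j<J$ and start at $y=x$. As long as $|f_i(y)-f_i(z)|>\gamma_j$ for some $i$, move $y_i$ by $\gamma_j$ against the sign of this difference. Each move lowers $D(y,z)$ by at least $\gamma_j^2/2$. By (13), the process stops at a point $y=x+\gamma_j\nu$ with

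$$\|\nu\|_1\le54G/\gamma_j^2,\qquad\max_i|f_i(y)-f_i(z)|\le\gamma_j.$$

Let $n_j$ count the indices with $|f_i(z)|>3\gamma_j$, and let $n_j'$ count the indices in $W$ with $|f_i(z)|>\gamma_j$. For $I=I(j,\nu)$ we have $n_j\le|I|$ and $|I\cap W|\le n'_j$. If $n_j>0$, then $9\gamma_j^2\le196G$ by (14). Since $J=O(\ell)$, (11) gives

$$\gamma_j^2n_j\le3\gamma_j^2n_j'+c_1G\ell$$

with an absolute constant $c_1$. Also $\sum_j\gamma_j^2n'_j\le\frac43\sum_{i\in W}f_i(z)^2\le\frac43\cdot80$. Sorting the entries of $f(z)$ by size and using (14), we find

$$\|f(z)\|^2\le9+36\sum_{j<J}\gamma_j^2n_j\le9+144\cdot80+36c_1JG\ell.$$

Thus $G=O(\ell^2)$. By (12) and (13), $\Gamma\le6(27G+40)\le c_0\ell^2$, which is (7).

*Case b).* For $s<t$,

$$D(z(t),z(s))\le\sum_{s<t_i\le t}\Big(-\tfrac12\|d_i\|^2-\langle f_i(z(s)),d_i\rangle\Big)\le\sum_{s<t_i\le t}\psi_i(f_i(z(s))).$$

Given the history up to time $s$, each waiting block enters this sum with probability $(t-s)/(1-s)$. Hence

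$$E|z(t)-z(s)|^2\le(t-s)\rho(s).$$

Put $J=\lceil\log_2m\rceil$ and divide $[0,t]$ at the points $s_j=2^{-j}t$, $1\le j\le J$. By (10), $s_J\rho(0)\le p$. The triangle and Cauchy–Schwarz inequalities give

$$ED(x,z(t))\le K(J+1)\Big(p+\sum_{j=1}^Js_j\rho(s_j)\Big).$$

Average over $t\in[\frac14,\frac12]$. The ranges of the $s_j$ do not overlap, so the last sum has average at most $2\int_0^1\rho\le2p$. The average of $E\Psi(t)$ is at most $4p$. Lemma 2 yields $\Gamma/3\le(3K(J+1)+4)p$.

*Case c).* We use leave-one-out stability, a device applied to random order in [21]. Let $f(x)=Mx+b$. Then $M$ is symmetric positive semidefinite, with $\|M_{ii}\|\le1$. Updating block $j$ of two states whose difference is $w$ lowers $\langle Mw,w\rangle$ by at least $\|(Mw)_j\|^2$. Consequently $w=z(t)-z^{(i)}(t)$ satisfies

$$\|(Mw)_i\|^2\le\langle Mw,w\rangle\le\|d_i\|^2.$$

It follows that $E\|f(z(t))\|^2\le4\rho(t)+4p$. Moreover $D(x,z(t))\le2X+\frac12\|f(z(t))\|^2$. Choose $t\le\frac12$ with $\rho(t)\le2p$. Lemma 2 gives $\Gamma/3\le4p+3\rho(t)\le10p$.

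This proves (7) in all three cases. For the rates, test $\Gamma(v^k)$ with $y=v^k+\theta(x^*-v^k)$, where $x^*$ is a nearest solution. The choice $\theta=\varepsilon_k/(r_0^2+\varepsilon_k)$ gives

$$\Gamma(v^k)\ge\frac{\varepsilon_k^2}{2(r_0^2+\varepsilon_0)}.$$

By (7) and Jensen's inequality, each sweep increases $1/E\varepsilon_k$ by at least $1/(2\Lambda(r_0^2+\varepsilon_0))$. This proves (8). Under strong convexity, the choice $\theta=\mu/(1+\mu)$ gives $\Gamma(v^k)\ge\theta\varepsilon_k$, which proves (9). Q.E.D.

*Remark.* In case b), the logarithm cannot be removed from (7). Take $\varphi(x)=\frac12(\sum x_i)^2-\sum b_ix_i$ on $x\ge0$, with $4^{J-j}$ of the $b_i$ equal to $j$ for $j=1,\dots,J$. Then $\Gamma(0)\ge J^2/4$. During a sweep from $0$, the sum $\sum x_i$ equals the largest $b_i$ met so far, and $X$ is half the sum of its squared jumps. There are at most $J$ jumps, and each exceeds an integer $r$ with conditional probability at most $4^{-r}$. So $p=O(J)$, while $J$ has order $\ln m$.

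We do not know whether the factor $\ln^2m$ is needed in case a). The theorem makes no claim for constrained nonlinear problems outside case b).

## § 5. Inexact Sweeps

As in [1], we measure the error by the distance to the exact solutions of the subproblems.

*Algorithm 3.* Proceed as in Algorithm 1 with $\eta_i=\eta$, but let $v_i^{k+1}\in C_i$ be any approximation of $x_i^{k+1}=P_{C_i}(v_i^k-\eta g_i^k)$. Later blocks use the approximate values. Put $\delta_k=\|v^{k+1}-x^{k+1}\|$.

**Theorem 7.** *Assume that*

1) *the hypotheses of Theorem 3 hold with $\tau=\tau_m$;*

2) *$\delta_k\to0$.*

*Then Algorithm 3 converges to $x^*$ from every $v^0\in C$, in arbitrary order.*

*Proof.* Apply Lemma 1 with $v=v^k$, $x=x^{k+1}$ and $e=g^k-f(x^{k+1})$. Theorem 1 does not depend on how the new blocks were chosen, so (2) still holds. Therefore

$$c\|e\|\le(q\mu/L)\|u\|+c(\tau_m\lambda+\mu+L)\delta_k.$$

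Fix $q'\in(q,1)$. By Young's inequality, (4) holds with $q'$ in place of $q$ and an additional constant multiple of $\delta_k^2$. Then (3) gives

$$V(x^{k+1})\le\beta V(v^k)+K_1\delta_k^2,\qquad\beta=\big(1+\eta\mu(1-q'^2)\big)^{-1}.$$

Choose $\epsilon>0$ with $\beta'=(1+\epsilon)\beta<1$. From the definition of $V$,

$$V(v^{k+1})\le(1+\epsilon)V(x^{k+1})+K_2(\delta_k+\delta_k^2)\le\beta'V(v^k)+K_3(\delta_k+\delta_k^2),$$

with constants independent of $k$. Hence $V(v^k)$ is bounded and $\limsup V(v^k)\le\beta'\limsup V(v^k)$. Thus $V(v^k)\to0$ and $v^k\to x^*$. Q.E.D.
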